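# A Square-Root Law for Safe Explicable Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Explicable Planning (SEP) seeks a policy that scores well in a human's model of an agent while staying close to optimal, from every state, in the agent's true model. Its exact solvers search an exponential policy space. Action pruning is efficient, but it can exceed the allowed loss by a factor of the horizon $H$. We determine, up to a constant, the smallest factor that a polynomial-time planner can guarantee with a stationary policy. If explicability must be within $\varepsilon$ of optimal, with $1/\varepsilon$ at least the horizon of each model, the factor is

$$\Theta\Big(\min\Big\{H,\ \sqrt{H\,(D+\ln(1/\varepsilon))}\Big\}\Big),$$

where $D/H$ bounds the one-step KL divergence between the models. Our algorithm rounds a compact linear program that couples the two models. It competes even with history-dependent policies and runs in polynomial time with the discount factors in binary. We prove a matching NP-hardness result, and show that the same factor is unconditionally the price of giving up memory. Randomization is essential: for deterministic stationary policies, every factor $H^{1-\Omega(1)}$ is NP-hard, even when the two models share their dynamics.

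## Introduction

People who work beside an AI agent judge it by the model of it that they hold. When that model is wrong, optimal behavior can look erratic, and the behavior they expect can be dangerous. Explicable planning (Zhang et al. 2017) trades the agent's return against these expectations. Safe Explicable Planning (Hanni, Boateng, and Zhang 2024) limits the trade: from every state, the agent may lose only a prescribed amount of its optimal return.

That work leaves efficient approximation open. Its searches may visit exponentially many policies, and its state aggregation has guarantees only under an assumption on the clusters. It also identifies an obstacle to linear programming: the objective and the constraint involve occupation measures of different models. The available efficient method is to prune actions that lose too much in one step and optimize over the rest (Wray, Zilberstein, and Mouaddib 2015). Small losses accumulate, however. To guarantee a loss of at most $\eta$, pruning must use the threshold $\eta/H$, and it then competes only with policies whose loss is at most $\eta/H$.

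A simple scenario suggests what is possible. A robot carries an item down a corridor of $n$ cells and returns, losing about $\eta/n$ per step. It needs one bit of memory, its direction. A stationary policy with the same visit counts is a random walk. From the entrance, this walk has the same expected loss. Restarted at the far end, it needs about $n^2$ steps to leave, and so loses about $n\eta$. Discounting cuts the walk off after about $H$ steps. The loss is therefore about $\eta\min\{n,H/n\}$, which peaks at $\eta\sqrt H$. We show that this is essentially the worst that can happen in any MDP, and that no efficient planner avoids it unless P = NP.

We keep the two assumptions of SEP: both models are known, and explicability is the return in the human's model. We first relax the policy space to a linear program that uses only the human's occupation measure. We then round its solution by switching to the agent's optimal action on a set of states that the human rarely expects to reach. Finally, we construct domains that match the resulting guarantee in the horizon, the accuracy, and the disagreement between the models.

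## RELATED WORK

Explicable planning originally optimized a weighted sum of cost and explicability (Zhang et al. 2017). Gong and Zhang (2022) measured explicability by KL divergence between trajectory distributions. In our results, KL divergence instead determines how hard safety is to guarantee.

With shared dynamics, SEP is a lexicographic MDP with slack. The factor $H$ of Wray, Zilberstein, and Mouaddib (2015) is the best polynomial-time guarantee we know for stationary policies with slack at every state. Pineda, Wray, and Zilberstein (2015) relate this problem to constrained MDPs, whose linear programs constrain the return from an initial distribution (Altman 1999). Chang (2023) studies constraints at every state and obtains lower bounds on the optimal value through dynamic programming. Delgrange et al. (2020) prove NP-completeness of exact multi-objective planning with deterministic stationary policies. Our hardness result allows randomization and large constraint violations.

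Memory changes the problem. Zhang, Cheng, and Conitzer (2022) compute optimal history-dependent policies under a constraint after every history, with one finite-horizon transition model. They also show by example that stationary policies can be much worse. Gan and Mandal (2026) approximate history-dependent policies under constraints on subprocesses. Derman and Strauch (1966) showed that memory can be removed without changing state-action frequencies, but this does not preserve returns from intermediate states. We bound that damage tightly.

Several of our tools are classical. The relaxation combines promised utilities (Spear and Srivastava 1987) with linearization of products (McCormick 1976). Its analysis uses exponential weights, in the spirit of Gaussian bounds for reversible chains (Carne 1985), and the variational formula for KL divergence (Donsker and Varadhan 1975).

## PROBLEM FORMULATION

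The agent's model $\mathcal M_R$ and the human's model $\mathcal M_R^H$ are finite MDPs with common states $\mathcal S$ and actions $\mathcal A$. Hats mark the human's quantities. The discount factors are $\gamma$ and $\hat\gamma$, and the horizons are $H=1/(1-\gamma)$ and $\hat H=1/(1-\hat\gamma)$. The human's rewards $\hat r$ lie in $[0,1]$. All data are rational and written in binary.

We treat discounting as termination. Let $P_{sa}$ be the distribution on $\mathcal S\cup\{\bot\}$ that moves to a terminal state $\bot$ with probability $1-\gamma$ and otherwise follows the agent's dynamics. Define $\hat P_{sa}$ likewise. We write $P_{sa}f$ for the expectation of $f$ under $P_{sa}$. Functions on $\mathcal S$ are zero at $\bot$.

Let $\pi^*$ be the agent's optimal policy and $V^*$ its value. The *loss* of an action is
$$c(s,a)=V^*(s)-\mathcal R_R(s,a)-P_{sa}V^*\ \ge 0 .$$
For a history $h$ ending in $s$, the loss of a policy is $C^\pi(h)=V^*(s)-V^\pi(h)$. It equals the expected sum of $c$ until termination. For $\eta>0$, a policy is **$\eta$-safe** if $C^\pi(h)\le\eta$ after every history, from every start state. For stationary policies, this means $V^\pi(s)\ge V^*(s)-\eta$ for all $s$. Corollary 1 covers the relative bound $V^\pi\ge\delta V^*$ of the original formulation.

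We select among Pareto optimal policies through a distribution $\nu$ on $\mathcal S$. The explicability of $\pi$ is $J(\pi)=\sum_s\nu(s)\hat V^\pi(s)$.

**Definition 1.** For $\varepsilon\in(0,1]$, a *$(K,\varepsilon)$-solution* is a stationary, possibly randomized, $K\eta$-safe policy $\sigma$ such that $J(\sigma)\ge J(\pi)-\varepsilon$ for every $\eta$-safe deterministic stationary policy $\pi$.

Our factors $K$ do not depend on $\eta$. Running the planner with $\eta/K$ therefore gives a policy that satisfies the bound $\eta$ exactly and competes with all $(\eta/K)$-safe policies.

Action pruning gives an $(H,0)$-solution. An $\eta$-safe deterministic policy uses only actions with $c\le\eta$, and every policy restricted to those actions is $H\eta$-safe.

To measure disagreement between the models, let $L=2\lceil\log_2(12H\hat H^2/\varepsilon)\rceil$ and
$$d(s,a)=\min\big\{\mathrm{KL}(P_{sa}\Vert\hat P_{sa}),\ (L+1)\,\mathrm{TV}(P_{sa},\hat P_{sa})\big\}.$$
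The total variation term keeps $d$ finite when the human overlooks a possible transition. For computation, we replace $d$ by a rational upper bound that is within $1/H$ of it and at most $L+1$. Let $D$ be the largest expected sum of $d$ until termination under $P$, over all policies and start states. This is the optimal value of an MDP, and $D\le H\max d$. Put $\Lambda=L+D$.

## SAFE EXPLICABLE PLANNING IN POLYNOMIAL TIME

We first relax the set of safe policies and then round the relaxation. Complete proofs are in Appendix A.

### Policy Space Relaxation via Budget Flows

Let $x(s,a)$ be the human's occupation measure. We do not introduce a second measure for the agent. Instead, $z(s,a,s')$ represents $x(s,a)$ times the loss still allowed if the next state is $s'$. We maximize $\sum_{s,a}\hat r(s,a)x(s,a)$ subject to $0\le z(s,a,s')\le\eta\,x(s,a)$ and, for every $s\in\mathcal S$,

$$\sum_a x(s,a)=\nu(s)+\sum_{u,a}\hat P_{ua}(s)\,x(u,a), \tag{1}$$

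$$\sum_a\Big[c(s,a)x(s,a)+\sum_{s'\in\mathcal S}P_{sa}(s')\,z(s,a,s')\Big]\le\eta\,\nu(s)+\sum_{u,a}\hat P_{ua}(s)\,z(u,a,s). \tag{2}$$

In Eqn. (2), budget arrives according to the human's model and is spent according to the agent's.

**Lemma 1.** *The optimum of this program is at least $J(\pi)$ for every $\eta$-safe policy $\pi$, including randomized history-dependent policies.*

**Proof Sketch:** Weight the agent's Bellman equation at each history by the probability that the human assigns to that history, and sum.

### Rounding via Barrier Descent (BD)

Fix an optimal $(x,z)$ and put $x(s)=\sum_a x(s,a)$. Let $\mu(a|s)=x(s,a)/x(s)$, with $\mu=\pi^*$ where $x(s)=0$. The policy $\mu$ attains the optimum of the program, but it may be very unsafe. We repair it on a set $Z$ of states, the *barrier*.

Let $\kappa$ be the largest of $\frac12,\frac14,\frac18,\dots$ with $\kappa^2\le\Lambda/H$. Put $\lambda=\kappa/\eta$ and $m(s,a)=d(s,a)+\kappa^2$, and define
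$$Fw(s)=\sum_a\mu(a|s)\big[\lambda c(s,a)-2m(s,a)+P_{sa}w\big].$$
Thus $F$ accumulates scaled loss in excess of an allowance of $2m$ per step. For $Z\subseteq\mathcal S$, let $w_Z$ be the unique solution of
$$w=L\ \text{ on }Z,\qquad w=\max\{0,Fw\}\ \text{ off }Z.$$
This is an optimal stopping problem, so it can be solved by linear programming.

**Algorithm 1: BD**

1. Solve the linear program and form $\mu$. Initialize $Z\leftarrow\mathcal S$.
2. Compute $w_Z$. Remove from $Z$ every state with $Fw_Z(s)<L$.
3. Repeat step 2 until no state is removed.
4. Return the policy $\sigma$ that follows $\pi^*$ on $Z$ and $\mu$ elsewhere.

Write $w$ for the final $w_Z$.

**Lemma 2.** *We have $0\le w\le L$, with $w\ge Fw$ off $Z$ and $w\le Fw$ wherever $w>0$. The policy $\sigma$ is $(2\Lambda/\kappa+2\kappa H)\eta$-safe.*

**Proof Sketch:** Removing states only lowers $w_Z$. Under $\sigma$, the scaled loss of each step is paid for by the allowance and the expected decrease in $w$.

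The next lemma is the key step. It shows that the repair costs almost no explicability.

**Lemma 3.** *The barrier satisfies $\sum_{s\in Z}x(s)\le (L+3)\hat H e^{-L}/\kappa^2$.*

**Proof Sketch:** Subtract $\lambda$ times Eqn. (2) from Eqn. (1), and weight by $e^{w(s)}$. Passing from the human's model to the agent's costs $d$ per step. The unknown budgets then cancel to first order, leaving an error of only $\kappa^2$. This cancellation produces the square root.

**Theorem 1.** *BD runs in polynomial time. It returns a stationary $K\eta$-safe policy $\sigma$ with*
$$K=5\sqrt{H\Lambda}+4\Lambda,$$
*and $J(\sigma)\ge J(\pi)-\varepsilon$ for every $\eta$-safe policy $\pi$, including randomized history-dependent policies.*

**Proof Sketch:** Lem. 2 gives safety. The policies $\sigma$ and $\mu$ agree until they reach $Z$, so Lems. 1 and 3 give explicability.

Using pruning when $\Lambda>H$, we obtain a $(K,\varepsilon)$-solution with $K=O(\min\{H,\sqrt{H\Lambda}\})$.

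### Relative Safety Bounds

**Corollary 1.** *Suppose $\mathcal R_R\ge0$ and $V^*>0$. Let $\rho=\max V^*/\min V^*$ and $\delta<1$. In polynomial time we can find a stationary $\sigma$ such that*
$$V^\sigma\ge\big(1-K'(1-\delta)\big)V^*$$
*and $J(\sigma)\ge J(\pi)-\varepsilon$ for every stationary $\pi$ with $V^\pi\ge\delta V^*$. In general $K'=\rho K$. If $P=\hat P$, we may take $K'=O\big(\sqrt{H\Lambda'\ln(e\rho)}+\Lambda'\big)$, where $\Lambda'=\ln(e\rho H/\varepsilon)$.*

**Proof Sketch:** The first claim uses $\eta=(1-\delta)\max V^*$. For the second, we reweight the agent's transitions by $V^*$, which turns relative loss into additive loss.

## EVALUATION

Our evaluation is analytical: we use two families of domains to show that the guarantee cannot be improved. In both, the models have the same discount factor and $V^*\equiv H$. Hence the bound $\eta=1$ is exactly the relative bound $\delta=1-1/H$.

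### Domain Descriptions

1) *Corridor World.* Take a formula with $M$ clauses of positive literals and $M$ clauses of negative literals. The corridor has $n$ stages. Stage $i$ has entrances $r_i$ (heading right) and $l_i$ (heading left), a state for each clause, and a state for each variable. There are also a far end $f=r_{n+1}$ and a home $l_0$. The transitions, before discounting, are as follows.

- From $r_i$ with $i\le n$, the agent is turned back to $l_{i-1}$ with probability $\beta$. Otherwise it moves to a uniformly random positive clause of stage $i$.
- From $l_i$ with $i\ge1$, it moves to a uniformly random negative clause of stage $i$.
- At a clause, it chooses a variable of that clause and moves to its state.
- At a variable, it chooses *right*, to $r_{i+1}$, or *left*, to $l_{i-1}$.
- From $f$, it moves to $l_n$.
- From $l_0$, it moves to $f$ with probability $\xi$ and otherwise stays. The human believes this probability is $\hat\xi\le\xi$.

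The agent's reward is $1-\beta$ for *right* and $1$ otherwise, so *right* has loss $\beta$ and other actions have none. The human's reward is $1$ at $f$ and $0$ elsewhere. The start state is $r_1$.

2) *Two-Path World.* Take a directed graph with distinct vertices $u_1,v_1,u_2,v_2$, and add absorbing states *done* and *quit*. Every vertex has an action leading to *quit*. Vertices other than $v_1,v_2$ may follow any outgoing edge. At $v_1$, the action *pay* leads to $u_2$. At $v_2$, an action leads to *done*. The agent's reward is $0$ for *pay* and $1$ otherwise. The human's reward is $1$ for *pay*, $1/H$ at *done*, and $0$ elsewhere. The start state is $u_1$.

### Results

1) *Optimality of BD.* Consider instances with $\mathrm{KL}(P_{sa}\Vert\hat P_{sa})\le\theta$ and $\mathrm{TV}(P_{sa},\hat P_{sa})\le\Delta$ for all $s,a$. Define
$$K^\star=\min\Big\{H,\ \sqrt{H\ln(1/\varepsilon)+H^2\min\{\theta,\ \Delta\ln(1/\varepsilon)\}}\Big\}.$$
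When $1/\varepsilon\ge\max\{H,\hat H,3\}$, Theorem 1 and pruning achieve $K=O(K^\star)$.

**Theorem 2.** *There are absolute constants $c_0>0$ and $H_0$ with the following property. Fix a rational $H\ge H_0$, any $\varepsilon\le1/H$, and any $\theta\ge0$ and $\Delta\in[0,1]$. Finding a $(c_0K^\star,\varepsilon)$-solution on these instances is NP-hard, even when $\hat H=H$.*

**Proof Sketch:** A satisfying assignment lets a stationary policy preserve its direction through each stage. If the formula is far from satisfiable, every stationary policy forgets its direction at a constant rate. Safety then forces a drift toward home, which makes reaching $f$ exponentially unlikely.

Taking $\Delta=1$ and $\theta=D/H$ gives the formula in the abstract. Taking $\theta=\Delta=0$ gives the threshold $\Theta(\min\{H,\sqrt{H\ln(1/\varepsilon)}\})$ for two-objective lexicographic MDPs with slack.

2) *The Price of Memorylessness.* By Theorem 1, a safe history-dependent policy can be replaced by a stationary one at the cost of the factor $K$ and an error $\varepsilon$. This factor is necessary without any complexity assumption.

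**Corollary 2.** *For the parameters of Theorem 2, some instance has a $1$-safe deterministic policy $\pi$ with one bit of memory such that every $c_0K^\star$-safe stationary policy $\sigma$ has $J(\sigma)<J(\pi)-\varepsilon$.*

3) *The Role of Randomization.* Deterministic policies cannot obtain the improvement.

**Theorem 3.** *For every integer $k\ge1$, finding a deterministic $(H^{1-1/k},\frac12)$-solution is NP-hard when $H$ is part of the input, even if $P=\hat P$.*

**Proof Sketch:** In the two-path world, a deterministic policy that pays once and reaches *done* traces two disjoint paths. One that pays twice keeps paying forever.

## CONCLUSIONS

We determined the safety factor achievable in polynomial time by stationary policies for SEP. When the models are close, one linear program and a barrier reduce it from $H$ to about $\sqrt H$. As the models separate, the optimal factor grows with the square root of their divergence, until action pruning is again optimal up to a constant. Our guarantee concerns a chosen weighting of start states, rather than the entire Pareto set. We have not optimized the constants or run experiments, and the exact threshold for coarse accuracies $\varepsilon>1/H$ remains open.

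## Appendix A: Proofs

### Proof of Lemma 1

Let $\omega(h)$ be the probability of the history $h$ under $\nu$, $\pi$ and $\hat P$. Summing over histories that end in $s$, set
$$x(s,a)=\sum_h\omega(h)\pi(a|h),\qquad z(s,a,s')=\sum_h\omega(h)\pi(a|h)\,C^\pi(has').$$
Then Eqn. (1) holds and the objective equals $J(\pi)$. Safety applies to all histories, including those the human considers impossible, so $0\le z\le\eta x$.

The Bellman equation is
$$C^\pi(h)=\sum_a\pi(a|h)\Big[c(s,a)+\sum_{s'\in\mathcal S}P_{sa}(s')C^\pi(has')\Big].$$
Hence the left side of Eqn. (2) equals $\sum_h\omega(h)C^\pi(h)$. The history consisting of $s$ alone contributes at most $\eta\nu(s)$. Grouping the others by their last state-action pair gives $\sum_{u,a}\hat P_{ua}(s)z(u,a,s)$. ∎

### Proof of Lemma 2

Let $\Gamma_Zw$ equal $L$ on $Z$ and $\max\{0,Fw\}$ elsewhere. This operator is monotone. Since the process terminates, some power of it is a contraction. It therefore has a unique fixed point $w_Z\ge0$, and $\Gamma_Zw\le w$ implies $w_Z\le w$. In particular, $w_Z$ minimizes $\sum_sw(s)$ subject to $w\ge\Gamma_Zw$, which is a linear program.

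Initially $w_Z\equiv L$. If step 2 changes $Z$ to $Z'$, then $\Gamma_{Z'}w_Z\le w_Z$, so $w_{Z'}\le w_Z$. Thus $0\le w\le L$ throughout. At termination, $Fw\ge L=w$ on $Z$ and $w=\max\{0,Fw\}$ off $Z$. This proves the stated inequalities.

For every state $s$, we claim that
$$\sum_a\sigma(a|s)\big[\lambda c(s,a)+P_{sa}w\big]\le w(s)+2\sum_a\sigma(a|s)m(s,a).$$
Off $Z$, this is $Fw\le w$. On $Z$, the action of $\pi^*$ has $c=0$, and $P_{sa}w\le L=w(s)$. Summing along a trajectory of $\sigma$ under $P$ gives
$$\lambda C^\sigma(s)\le L+2(D+\kappa^2H)\le2\Lambda+2\kappa^2H.$$
Divide by $\lambda=\kappa/\eta$. ∎

### Proof of Lemma 3

Let $g_{sa}(s')=\lambda z(s,a,s')/x(s,a)\in[0,\kappa]$, with $g_{sa}=0$ when $x(s,a)=0$. Recall that $g_{sa}(\bot)=w(\bot)=0$. Subtract $\lambda$ times Eqn. (2) from Eqn. (1), and drop the nonnegative term $(1-\kappa)\nu(s)$:
$$\sum_ax(s,a)\big[1-\lambda c(s,a)-P_{sa}g_{sa}\big]\ge\sum_{u,a}x(u,a)\hat P_{ua}(s)\big(1-g_{ua}(s)\big).$$
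Summing Eqn. (1) gives $\sum x=\hat H$, and hence $\sum_{s,a}x(s,a)\hat P_{sa}(\bot)=1$. Multiply the last display by $e^{w(s)}$, sum over $s\in\mathcal S$, and add this identity. With $\phi_{sa}=w+\ln(1-g_{sa})$, we obtain
$$1+\sum_{s,a}x(s,a)e^{w(s)}\big[1-\lambda c(s,a)-P_{sa}g_{sa}\big]\ge\sum_{s,a}x(s,a)\,\hat P_{sa}e^{\phi_{sa}}. \tag{3}$$

Fix $s,a$ and omit the subscripts. The Donsker–Varadhan inequality states that $\ln\hat Pe^\phi\ge P\phi-\mathrm{KL}(P\Vert\hat P)$. Since $\phi$ takes values in $[-1,L]$, Jensen's inequality also gives
$$\ln\hat Pe^\phi\ge\hat P\phi\ge P\phi-(L+1)\mathrm{TV}(P,\hat P).$$
Therefore $\ln\hat Pe^\phi\ge P\phi-d$. Using $\ln(1-g)\ge-g-g^2$ on $[0,\frac12]$ and $e^y\ge1+y$,
$$\hat Pe^\phi\ge e^{w(s)}\big[1+P\phi-d-w(s)\big]\ge e^{w(s)}\big[1+Pw-Pg-m-w(s)\big].$$
Substitute this into Eqn. (3). The terms $Pg$ cancel. Writing $\bar m(s)=\sum_a\mu(a|s)m(s,a)$, we are left with
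$$\sum_sx(s)e^{w(s)}\big[Fw(s)-w(s)+\bar m(s)\big]\le1.$$

Where $w(s)>0$, Lem. 2 shows that the bracket is at least $\bar m(s)\ge\kappa^2$. Where $w(s)=0$, we have $Fw(s)\ge-2\bar m(s)$, so the bracket is at least $-\bar m(s)\ge-(L+2)$. Since $w=L$ on $Z$,
$$\kappa^2e^L\sum_{s\in Z}x(s)\le1+(L+2)\hat H\le(L+3)\hat H.\qquad∎$$

### Proof of Theorem 1

The relaxation has $O(|\mathcal S|^2|\mathcal A|)$ variables. It is feasible by Lem. 1 applied to $\pi^*$, and bounded because $\sum x=\hat H$. Step 2 runs at most $|\mathcal S|+1$ times, and only the set $Z$ changes between its linear programs. The running time is therefore polynomial.

For safety, apply Lem. 2. If $\kappa=\frac12$, then $H\le4\Lambda$ and the factor is $4\Lambda+H\le4\Lambda+2\sqrt{H\Lambda}$. Otherwise $y=\kappa\sqrt{H/\Lambda}\in(\frac12,1]$, and the factor is $2\sqrt{H\Lambda}\,(y+1/y)\le5\sqrt{H\Lambda}$. In both cases $\kappa^2\ge1/(4H)$.

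For explicability, Eqn. (1) is the linear system that uniquely determines the occupation measure of $\mu$ under $\nu$ and $\hat P$. Thus $J(\mu)$ is the optimum of the program, and $J(\mu)\ge J(\pi)$ by Lem. 1. The probability that $\mu$ ever reaches $Z$ is at most $\sum_{s\in Z}x(s)$. The policies $\mu$ and $\sigma$ agree until then, and the human's values lie in $[0,\hat H]$. By Lem. 3,
$$J(\mu)-J(\sigma)\le4H\hat H^2(L+3)e^{-L}\le12H\hat H^2e^{-L/2}\le\varepsilon.\qquad∎$$

### Proof of Corollary 1

For the first claim, apply Theorem 1 with $\eta=(1-\delta)\max V^*$.

For the second, note that the preceding proofs use only three facts about the agent's model: $c\ge0$, each state has an action with $c=0$, and $H$ bounds the expected time to termination under every policy. Define
$$\tilde P_{sa}(s')=P_{sa}(s')\frac{V^*(s')}{V^*(s)},\qquad\tilde c(s,a)=\frac{c(s,a)}{V^*(s)},$$
and assign the remaining probability to $\bot$. This probability is nonnegative because $\mathcal R_R\ge0$. The expected total of $\tilde c$ under $\tilde P$ is $C^\pi/V^*$, so the relative bound becomes $(1-\delta)$-safety.

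Under $\tilde P$, the probability of surviving $t$ steps is at most $\min\{1,\rho\gamma^t\}$. The expected time to termination is thus at most $H(2+\ln\rho)$. If $P=\hat P$, the log-likelihood ratio of a trajectory under $\tilde P$ against $\hat P$ telescopes to at most $\ln\rho$, plus at most $\ln H$ for the step to $\bot$. Its expectation is the expected sum of the one-step KL divergences. Hence $D\le\ln(\rho H)+1$, allowing for rounding, and Theorem 1 gives the claim. ∎

### Proof of Theorem 2

Håstad (2001) proved that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $1/9$ of the $M$ clauses. Split each clause into its positive literals together with a fresh variable, and its negative literals together with the negation of that variable. We obtain $M$ positive and $M$ negative clauses. Either they are satisfiable (YES), or every assignment violates at least $M/9$ of them (NO). We build the corridor world on these clauses, with $\eta=1$.

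*Parameters.* Let $\ell=\lceil\min\{\ln(1/\varepsilon),\,H/10^6\}\rceil$. For large $H_0$, we have $\ln H\le\ell\le2H/10^6$ and $\varepsilon\le e^{1-\ell}$. Choose a rational $\xi$ between half of, and all of,
$$\min\{\Delta,\ \theta/(10\ell),\ 1/(10^6\ell)\}.$$
Put
$$\hat\xi=3^{-5\ell}\xi,\qquad W=\frac1{1-\gamma+\gamma\xi},\qquad n=\lceil6\sqrt{W\ell}\,\rceil,\qquad\beta=\frac{\ell}{4n}.$$
Then $10^6\ell/3\le W\le H$. It follows that $n\le7\sqrt{W\ell}\le W/56$ and $\beta\le\frac12$.

The two kernels differ only at $l_0$. There, the total variation is at most $\xi\le\Delta$, and the KL divergence is at most $5\ell\xi\ln3\le\theta$. Moreover,
$$\frac{\beta H}{56}\ge\frac{H}{1568}\sqrt{\frac{\ell}{H}+\gamma\xi\ell}\ \ge\ c_0K^\star$$
for an absolute constant $c_0$. To see the last inequality, note that if $\ln(1/\varepsilon)>H/10^6$, then $\ell/H\ge10^{-6}$. Otherwise $\ell\ge\ln(1/\varepsilon)$ and $\xi\ell\ge\frac12\min\{\Delta\ln(1/\varepsilon),\,\theta/10,\,10^{-6}\}$.

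*YES case.* Fix a satisfying assignment. At each clause, choose a variable that satisfies it. Go right at true variables and left at false ones. From $f$ or any $l_i$, this policy never goes right, so its loss there is zero. Also $C(r_i)\le(1-\beta)(\beta+C(r_{i+1}))$, which gives $C(r_i)\le1-\beta$ by induction. The loss at clause and variable states is then at most $1$. So this deterministic stationary policy is $1$-safe, and
$$J\ge\big((1-\beta)\gamma^3\big)^n\ge e^{-2\beta n-6n/H}\ge\tfrac12e^{-\ell/2}. \tag{4}$$

*NO case.* Let $\sigma$ be stationary and $(\beta H/56)$-safe. We show that $J(\sigma)\le4e^{-3\ell}$. In Steps 1–3, probabilities refer to the chain of $\sigma$ without termination, and $\tau$ is its hitting time of $l_0$.

*Step 1: each stage forgets the direction.* Let $p_i$ be the probability that the next $r$- or $l$-state after $r_i$ is $r_{i+1}$. Let $q_i$ be the probability that the next one after $l_i$ is $l_{i-1}$. Let $y_v$ be the probability of going right at variable $v$ of stage $i$. Then
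$$1-p_i\ge\frac1M\sum_{B\text{ positive}}\min_{v\in B}(1-y_v),\qquad1-q_i\ge\frac1M\sum_{B\text{ negative}}\min_{v\in B}y_v.$$
Draw one uniform threshold in $[0,1]$, and set $v$ true when $y_v$ exceeds it. Each summand is the probability that its clause is violated. Hence
$$(1-p_i)+(1-q_i)\ge1/9. \tag{5}$$

*Step 2: safety forces a quick return.* Let
$$T(s)=\mathbb E_s\sum_{t<\tau}\gamma^t=H(1-\mathbb E_s\gamma^\tau),$$
and let $N$ be the expected discounted number of *right* actions from $f$ before $\tau$. Assign height $3i$ to $r_i$ and $l_i$, height $3i-1$ to the clauses of stage $i$, and height $3i-2$ to its variables. Before $\tau$, a *right* action raises the height by $5$, and every other step lowers it by at least $1$. Heights are nonnegative, so summing with discount gives
$$T(f)\le3n+3+6N\le6n+6N.$$

The Bellman equation at $l_0$ gives $C^\sigma(l_0)=(1-W/H)C^\sigma(f)$. Therefore
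$$C^\sigma(f)=\beta N+\Big(1-\frac{T(f)}H\Big)\Big(1-\frac WH\Big)C^\sigma(f).$$
It follows that $\beta N\le C^\sigma(f)(T(f)+W)/H$, and safety gives $N\le(T(f)+W)/56$. Combining these bounds with $n\le W/56$ yields $T(f)\le0.24W$.

Every path from $f$ to $l_0$ passes through every $l_i$, so $T(l_i)\le T(f)$. Every state reaches some $l_i$ within $3n+1$ steps. Thus $T(s)\le4n+0.24W\le W/2$ for all $s$. For $s\ne l_0$ with successor $s'$,
$$T(s)-\mathbb E\,T(s')=1-\mathbb E\,T(s')/H\ge\tfrac12.$$
Summing until $\tau$ gives
$$\mathbb E_s\tau\le2T(s)\le W\quad\text{for all }s. \tag{6}$$
In particular, every $q_i$ is positive.

*Step 3: a quick return makes the far end rare.* For $0\le i\le n$, let $G_i\ge1$ be the expected number of visits to $r$-states on the way from $r_{i+1}$ to $l_i$, counting the first. Then $G_n=1$, and $G_0\le W$ by Eqn. (6). For $i\ge1$, put $X_i=G_i/q_i$.

On the way from $l_i$ to $l_{i-1}$, the expected number of excursions through $r_{i+1}$ is $(1-q_i)/q_i$. The expected number of visits to $r$-states on the way is therefore
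$$Y_i=(1-q_i)X_i=X_i-G_i,$$
and consequently $G_{i-1}=1+p_iX_i$. With $Y=\sum_{i=1}^nY_i$,
$$\sum_{i=1}^n(1-p_i)X_i=\sum_{i=1}^n(X_i-G_{i-1}+1)=Y+G_n-G_0+n\le Y+n.$$
From $l_n$ until $\tau$, the chain makes $Y$ expected visits to $r$-states and $Y+n$ to $l$-states. So $2Y+n\le W$ by Eqn. (6). By Eqn. (5),
$$\sum_{i=1}^nG_i\le\sum_{i=1}^nX_i\le9(2Y+n)\le9W.$$
The Cauchy–Schwarz inequality now gives $\sum_{i=1}^n1/G_i\ge n^2/(9W)\ge4\ell$.

Each visit to $r_i$ produces $p_i/q_i=(G_{i-1}-1)/G_i$ expected visits to $r_{i+1}$ before $l_{i-1}$ is reached. The expected number of visits to $f$ from $r_1$ before $\tau$ is thus
$$\prod_{i=1}^n\frac{p_i}{q_i}=G_0\prod_{i=0}^{n-1}\Big(1-\frac1{G_i}\Big)\le W\exp\Big(1-\sum_{i=1}^n\frac1{G_i}\Big)\le e^{1-3\ell},$$
where we used $W\le H\le e^\ell$.

The models agree before $\tau$. Afterwards, the human's value is $\hat V^\sigma(l_0)\le\hat\xi H^2\le e^{-3\ell}$. Hence $J(\sigma)\le4e^{-3\ell}$.

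*Conclusion.* In the YES case, Eqn. (4) shows that any $(c_0K^\star,\varepsilon)$-solution has $J\ge\frac12e^{-\ell/2}-e^{1-\ell}$. For large $H_0$, this exceeds $4e^{-3\ell}$. Evaluating $J$ is a linear system, so such a solution distinguishes YES from NO in polynomial time. ∎

### Proof of Corollary 2

Use the corridor world with the two clauses $(v)$ and $(\neg v)$, so that $M=1$. Every assignment violates a clause, and the NO analysis applies to all stationary policies. Let $\pi$ go right at a variable exactly when the preceding state was a positive clause. This requires one bit of memory. The YES calculation shows that $\pi$ is $1$-safe after every history and satisfies Eqn. (4). ∎

### Proof of Theorem 3

It is NP-complete to decide whether a directed graph has vertex-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ (Fortune, Hopcroft, and Wyllie 1980). Given a graph with $N$ vertices, build the two-path world with $H=(5N)^k$ and $\eta=1$.

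Suppose the paths exist. Follow them, and quit from all other vertices. This policy pays at most once from any state, so it is $1$-safe. Its explicability is at least $2\gamma^N\ge2(1-N/H)\ge8/5$. Every $(H^{1-1/k},\frac12)$-solution therefore has $J>1$.

Conversely, let $\sigma$ be deterministic, stationary and $H^{1-1/k}$-safe, with $J(\sigma)>1$. If its trajectory from $u_1$ paid twice, it would cycle through $v_1$ with period at most $N$. This would give
$$C^\sigma(v_1)\ge\frac1{1-\gamma^N}\ge\frac HN>H^{1-1/k},$$
a contradiction. Paying once contributes at most $1$ to $J$, and so does staying at *done*. The trajectory must therefore do both. Since it reaches *done*, it repeats no vertex. Its parts before and after *pay* are the required disjoint paths. ∎
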